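\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,times}

\newtheorem{thr}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{que}{Question}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\title{Asymptotically Optimal Upper Bounds for Separating Reed-Solomon Codes of Small Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Reed-Solomon code of length $q-1$ and dimension $k$ over $\F_q$ is $(w_1,w_2)$-separating if $w_1w_2(k-1)<q-1$. The Upper Bound Conjecture, which extends a question of Silverberg, Staddon and Walker, asserts the converse. We prove the converse up to a factor $1+o(1)$ as $q\to\infty$, with no divisibility assumption, in two ranges: over every finite field when $k\le \log q/(200\log\log q)$, and in every fixed characteristic when $k=q^{o(1)}$. In these ranges the largest coalition sizes allowed by separation, by the identifiable parent property and by traceability are asymptotically equal. For large $q$ and $w_1w_2\ge 200q\log\log q/\log q$, the conjectured bound on the dimension is shown to be correct to within one.
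\end{abstract}

\section{Introduction}

Let $C$ be a code of length $n$ over a finite alphabet. A word $x$ is a \textit{descendant} of a set $U\subset C$ if each coordinate of $x$ agrees with the same coordinate of some word of $U$.

\begin{defin}
The code $C$ is $(w_1,w_2)$-separating if disjoint subsets of $C$ of sizes at most $w_1$ and $w_2$ never have a common descendant. It is $w$-IPP (has the identifiable parent property) if every family of subsets of size at most $w$ with a common descendant also has a common member.
\end{defin}

In digital fingerprinting, a descendant of $U$ is a mark that the coalition $U$ can forge. A code has \textit{$w$-traceability} if every codeword nearest to such a mark lies in $U$ whenever $|U|\le w$. This implies $w$-IPP, which implies $(w,w)$-separation. All three properties follow from a large minimum distance $d$.

\begin{thr}\label{dist}
(See \cite{ssw,kss}.) If $d>n(1-\frac1{w_1w_2})$, then $C$ is $(w_1,w_2)$-separating. If $d>n(1-\frac1{w^2})$, then $C$ has $w$-traceability.
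\end{thr}

For $2\le k\le q-1$, let $RS_k(q)$ be the code obtained by evaluating the polynomials over $\F_q$ of degree less than $k$ at all points of $\F_q^*$. It has $n=q-1$, $d=n-k+1$ and $M=q^k$ codewords. The first condition of Theorem \ref{dist} then reads $w_1w_2(k-1)<q-1$, or equivalently $M\le q^{\lceil n/(w_1w_2)\rceil}$. Silverberg, Staddon and Walker \cite{sil} asked whether a Reed-Solomon code can identify parents beyond the distance bound. We consider their question, and its extension in \cite{kss}, for the codes $RS_k(q)$.

\begin{que}
If $RS_k(q)$ is $w$-IPP, must $w^2(k-1)<q-1$?
\end{que}

\begin{que}
(Upper Bound Conjecture) If $RS_k(q)$ is $(w_1,w_2)$-separating, must $w_1w_2(k-1)<q-1$?
\end{que}

Positive answers have been obtained from subgroups of the field.

\begin{thr}\label{known}
(\cite{fer,mor,kss,fu}) Question 2 has a positive answer if $k-1\mid q-1$, if $w_1w_2\mid q-1$, if $w_1w_2\mid q$, or if $w_1w_2\ge q-1$.
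\end{thr}

Kim, Sin and Song \cite{kss} also treated the case $k-1\mid q$ under further conditions on $w_1$ and $w_2$. For other parameters one can pass to a subcode, but at a cost. If $(q-1)/2$ is a prime larger than $k$, the first case of Theorem \ref{known} misses the conjectured bound by a factor $(k-1)/2$. In characteristic $p$, the result of \cite{kss} gives the bound to within a factor $p^2$. For arbitrary $q$, Fernandez and Urroz \cite{fu} showed that $(w,w)$-separation fails when $k-1>\lfloor q/(2w-1)\rfloor$, where the conjecture has $w^2$ in place of $2w-1$. They suggested looking for an existence proof when the field offers no suitable structure.

This paper gives such a proof for codes of small dimension. We show that $(w_1,w_2)$-separation of $RS_k(q)$ forces
\begin{equation}\label{main}
w_1w_2(k-1)<(1+\varepsilon)(q-1)
\end{equation}
in the following cases, where $0<\varepsilon\le1$.
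\begin{itemize}
\item The field is arbitrary and $q\ge(72k/\varepsilon)^{50k}$ (Theorem \ref{all}).
\item The characteristic $p$ and $\varepsilon$ are fixed, $q$ is large, and either $k\le q^c$ or $\min(w_1,w_2)\le c\log\max(w_1,w_2)$, for some $c=c(p,\varepsilon)>0$ (Theorem \ref{fixed}).
\end{itemize}
By Theorem \ref{dist}, the bound (\ref{main}) is optimal apart from the factor $1+\varepsilon$. We do not remove this factor, so we do not settle the exact form of Questions 1 and 2.

The constructions of \cite{fer,kss} start from a polynomial that takes very few values on $\F_q^*$. We use a polynomial of which only a small proportion of the fibres split. We then select some split fibres whose union almost tiles the field, using Weil's bound and a hypergraph matching argument. All logarithms are natural unless a base is shown.

\section{Main Results}

\subsection{A Sufficient Condition for Non-Separation}

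Separation is symmetric in $w_1,w_2$, and it is preserved when $k$, $w_1$ or $w_2$ decreases. The next lemma is modelled on Lemma 2 of \cite{kss}. The difference is that the group acts on the argument of $\varphi$ instead of on its values.

\begin{lem}\label{crit}
Let $\varphi,\psi\in\F_q[x]$ be non-constant with $\deg\varphi\cdot\deg\psi<k$. Let $A,T\subset\F_q$ satisfy $|\varphi(T)|\le w_1$ and $|A|\le w_2$. Suppose that $\psi(\F_q^*)\subset A+T$, or that $0\notin A$ and $\psi(\F_q^*)\subset AT$. Then $RS_k(q)$ is not $(w_1,w_2)$-separating.
\end{lem}

\textit{Proof.} Let the first coalition consist of the constant words with values in $\varphi(T)$. Let the second consist of the words given by $\varphi(\psi(x)-a)$, respectively $\varphi(\psi(x)/a)$, for $a\in A$. These polynomials are non-constant of degree less than $k$, so the coalitions are disjoint. At each $x\in\F_q^*$, one of these polynomials takes a value in $\varphi(T)$. These values form a common descendant. $\Box$

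\smallskip
To find $T$ we need a weighted form of R\"odl's nibble \cite{rodl}, as in Kahn \cite{kahn}. Since the size of our edges grows with $q$, we prove a version with explicit bounds.

Consider an $r$-uniform hypergraph, $r\ge2$, with a weight $\mu(f)\ge0$ on each edge $f$. Let $\mu(v)$ be the total weight of the edges containing the vertex $v$. For $u\ne v$, let $\mu(u,v)$ be the total weight of the edges containing both. For $x\ge1$ put
\[
\Lambda(x)=\sum_{f,g}\mu(f)\mu(g)\,|f\cap g|\,(|f\cap g|-1)\,x^{|f\cap g|},
\]
where the sum is over ordered pairs of edges, including $f=g$. Then $\Lambda(1)=\sum_{u\ne v}\mu(u,v)^2$, again over ordered pairs. By treating the vertices one at a time, we can lower any weights until all $\mu(v)\le1$, losing total weight at most $\sum_v(\mu(v)-1)_+$. We call this \textit{trimming}. It does not increase $\Lambda$.

\begin{lem}\label{nibble}
Suppose that there are at most $N$ vertices, that all $\mu(v)\le1$, and that the total weight is $W$. For $0<\eta\le\frac14$, the largest size $\nu$ of a matching satisfies
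\[
\nu\ge(1-2\eta)W-r^3\eta^{-2}\sqrt{N\Lambda(2/\eta)}.
\]
\end{lem}

\textit{Proof.} Put $\theta=\eta/r$. We prove by induction on $s\ge0$, for all such hypergraphs at once, that
\begin{equation}\label{ind}
\nu\ge e^{-\eta}(1-e^{-s\theta})W-sr^2\sqrt{N\Lambda(e^{s\theta})}.
\end{equation}
The lemma is the case $s=\lceil\theta^{-1}\log(1/\eta)\rceil$, for which $s\le r\eta^{-2}$ and $1/\eta\le e^{s\theta}\le2/\eta$. The case $s=0$ is trivial. Let $s\ge1$ and $R=\sqrt{N\Lambda(1)}$.

\textit{Step 1: removing heavy pairs.} The sum of $\mu(u,v)$ over unordered pairs is at most $N(r-1)/2$. Hence at most $Nr^3$ pairs have $\mu(u,v)>1/(2r^2)$. Delete all edges containing such a pair. By the Cauchy-Schwarz inequality, the remaining weight is $W_1\ge W-\sqrt{r^3/2}\,R$. From now on $\mu$ refers to the remaining edges.

\textit{Step 2: a random round.} Give each singleton $\{v\}$ the weight $1-\mu(v)$. Mark the edges and singletons independently, one of weight $y$ with probability $1-e^{-\theta y}$. A set $S$ of vertices \textit{survives} if it meets no marked set. This has probability $e^{-\theta m(S)}$, where $m(S)$ is the total weight of the edges and singletons meeting $S$. By inclusion-exclusion,
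\begin{equation}\label{bonf}
|S|-\sum_{\{x,y\}\subset S}\mu(x,y)\le m(S)\le|S|.
\end{equation}
The marked edges that meet no other marked set form a matching $\mathcal M$. An edge $f$ belongs to it with probability $(e^{\theta\mu(f)}-1)e^{-\theta m(f)}\ge\theta e^{-\eta}\mu(f)$. Thus $\E|\mathcal M|\ge\theta e^{-\eta}W_1$.

Put $\mu'(f)=e^{\theta(r-1)}\mu(f)$ if $f$ survives, and $\mu'(f)=0$ otherwise. The expected total weight of $\mu'$ is at least $e^{-\theta}W_1$. By Step 1 and (\ref{bonf}), we have $m(f\cup g)\ge2r-|f\cap g|-1$. Hence $\E\mu'(f)\mu'(g)\le\mu(f)\mu(g)e^{\theta|f\cap g|}$, and the function $\Lambda'$ associated with $\mu'$ satisfies
\begin{equation}\label{pot}
\E\Lambda'(x)\le\Lambda(e^\theta x).
\end{equation}

\textit{Step 3: the cost of trimming $\mu'$.} Condition on the survival of a vertex $v$, which has probability $e^{-\theta}$. Then $\mu'(v)$ has mean at least $\mu(v)$ and second moment
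\[
\sum_{f,g\ni v}\mu(f)\mu(g)e^{\theta\Delta(f,g)},\qquad \Delta(f,g)=2r-1-m(f\cup g)\in[0,2r].
\]
Since $e^{\theta\Delta}\le1+2\theta\Delta$, the conditional mean of $(\mu'(v)-\mu(v))^2$ is at most $2\theta\sum_{f,g\ni v}\mu(f)\mu(g)\Delta(f,g)$. By (\ref{bonf}),
\[
\Delta(f,g)\le|f\cap g|-1+\sum_{\{x,y\}\subset f\cup g}\mu(x,y).
\]
Multiply this by $\mu(f)\mu(g)$ and sum over all $v$ and all $f,g\ni v$. The term $|f\cap g|-1$ contributes at most $\Lambda(1)$. The pairs inside $f$ contribute at most $r\Lambda(1)/2$, and so do the pairs inside $g$. The other pairs contribute at most $\operatorname{tr}B^3$, where $B$ is the symmetric matrix $(\mu(u,v))$ with zero diagonal. Its row sums are at most $r-1$, so $\operatorname{tr}B^3\le(r-1)\operatorname{tr}B^2\le(r-1)\Lambda(1)$. The total is at most $2r\Lambda(1)$. As $\mu'(v)=0$ unless $v$ survives, we get
\[
\sum_v\E(\mu'(v)-1)_+^2\le4\theta r\Lambda(1)\le\Lambda(1).
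\]
So trimming $\mu'$ loses weight at most $R$ on average.

\textit{Step 4: induction.} Apply (\ref{ind}) for $s-1$ to the surviving edges with the trimmed weights. These edges are disjoint from those of $\mathcal M$. Taking expectations and using (\ref{pot}) and Jensen's inequality, we obtain
\[
\nu\ge e^{-\eta}\bigl(\theta+e^{-\theta}-e^{-s\theta}\bigr)W_1-R-(s-1)r^2\sqrt{N\Lambda(e^{s\theta})}.
\]
This implies (\ref{ind}), because $\theta+e^{-\theta}\ge1$ and $1+\sqrt{r^3/2}\le r^2$. $\Box$

\smallskip
Now let $\Gamma$ be a finite abelian group or the circle $\R/\Z$. For a function with Fourier expansion $F=\sum_\chi\hat F(\chi)\chi$, put $\|F\|=\sum_\chi|\hat F(\chi)|$. A random vector $X$ in $\Gamma^r$ is \textit{$\delta$-biased} if $|\E\chi(X)|\le\delta$ for every non-trivial character $\chi$ of $\Gamma^r$. In that case
\begin{equation}\label{bias}
|\E F(X)-\operatorname{mean}(F)|\le\delta\|F\|.
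\end{equation}
A \textit{bump} is a function $\tau\ge0$ on $\Gamma$ whose Fourier coefficients are non-negative with sum $1$, so that $\tau(0)=\|\tau\|=1$. The \textit{window} with centre $z$ is the set $\{x:\tau(x-z)>0\}$. The next lemma shows that $rh$ windows can be met by little more than $h$ fibres of a map.

\begin{lem}\label{windows}
Let $r\ge2$, let $\varphi$ be a map defined on $\Gamma$, and let $X$ be a $\delta$-biased vector in $\Gamma^r$ that always satisfies $\varphi(X_1)=\dots=\varphi(X_r)$. Let $\tau$ be a bump of mean $\lambda$. For $1\le i\le r$ and $1\le j\le h$, let $z_{ij}\in\Gamma$ and $\tau_{ij}(x)=\tau(x-z_{ij})$. Suppose that for each $i$ the windows with centres $z_{i1},\dots,z_{ih}$ are disjoint and $\|\sum_j\tau_{ij}\|\le\kappa$, where $\kappa\ge1$. Let $0<\xi\le1$, $\beta=h\lambda$ and $Y=9r/\xi$. If
\begin{equation}\label{cond}
h^{-1/2}+\delta\sqrt h\,(\kappa Y/\beta)^r\le Y^{-10},
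\end{equation}
then some finite set $T\subset\Gamma$ with $|\varphi(T)|\le(1+\xi)h$ meets all the windows.
\end{lem}

\textit{Proof.} Take the $rh$ pairs $(i,j)$ as vertices. Give the edge $\{(1,j_1),\dots,(r,j_r)\}$ the weight $h\beta^{-r}\E\prod_i\tau_{ij_i}(X_i)$, and discard the edges of weight zero. For a nonempty set $J\subset\{1,\dots,r\}$ and $\mathbf j=(j_i)_{i\in J}$, let $\mu_J(\mathbf j)$ be the total weight of the edges containing all $(i,j_i)$ with $i\in J$. We claim that
\begin{equation}\label{marg}
\sum_{\mathbf j}\bigl(\mu_J(\mathbf j)-h^{1-|J|}\bigr)^2\le\sigma^2,\qquad\text{where }\sigma=h\delta(\kappa/\beta)^r.
\end{equation}
Put $\tau_J(x)=\prod_{i\in J}\tau(x_i)$ and $z_{\mathbf j}=(z_{ij_i})_{i\in J}$. Let $c_{\mathbf j}$ be real numbers with $\sum c_{\mathbf j}^2=1$, and let $F(x)=\sum c_{\mathbf j}\tau_J(x-z_{\mathbf j})$ on $\Gamma^J$. The Cauchy-Schwarz inequality and the disjointness of the windows give
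\[
\|F\|^2\le\sum_\chi\hat\tau_J(\chi)\Bigl|\sum_{\mathbf j}c_{\mathbf j}\chi(z_{\mathbf j})\Bigr|^2=\sum_{\mathbf j,\mathbf j'}c_{\mathbf j}c_{\mathbf j'}\tau_J(z_{\mathbf j}-z_{\mathbf j'})=1.
\]
The product of $F$ and $\prod_{i\notin J}\sum_j\tau_{ij}(x_i)$ therefore has norm at most $\kappa^r$. Its mean is $\beta^rh^{-|J|}\sum c_{\mathbf j}$. So (\ref{bias}) gives $|\sum c_{\mathbf j}(\mu_J(\mathbf j)-h^{1-|J|})|\le\sigma$, which proves (\ref{marg}).

By (\ref{marg}) with $|J|=1$, we have $\sum_j|\mu_{\{i\}}(j)-1|\le\sigma\sqrt h$ for each $i$. After trimming, the total weight is thus at least $h-(r+1)\sigma\sqrt h$. Put $\eta=\xi/(4r)$ and $x=2/\eta$. Then $1+x\le Y$, and $h\ge Y^{20}\ge rx$ by (\ref{cond}). Group the pairs of edges according to the set $J$ of indices $i$ at which they agree. By (\ref{marg}),
\[
\Lambda(x)\le r^2\sum_{|J|\ge2}x^{|J|}\cdot2\bigl(h^{2-|J|}+\sigma^2\bigr)\le2r^2(r^2x^2+Y^r\sigma^2)\le2r^4Y^2(1+Y^r\sigma)^2.
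\]
Condition (\ref{cond}) says that $1+Y^r\sigma\le Y^{-10}\sqrt h$. Lemma \ref{nibble} now gives a matching of size $\nu\le h$ with
\[
h-\nu\le2\eta h+r^6Y^3(1+Y^r\sigma)\sqrt h\le2\eta h+r^6Y^{-7}h\le\xi h/r.
\]
Each edge of the matching has positive weight, so some outcome of $X$ has its coordinates in the $r$ windows of that edge. Put these coordinates into $T$, together with the centres of the $r(h-\nu)$ unmatched windows. Then $|\varphi(T)|\le\nu+r(h-\nu)\le(1+\xi)h$. $\Box$

\subsection{Upper Bound over Arbitrary Finite Fields}

Our biased vectors come from split fibres of a polynomial. Counting such fibres through the splitting field is a classical method, applied to locally recoverable codes in \cite{mich}. We use Weil's bounds in the following form (see \cite{bom,per}). Let $K$ be a function field of genus $g$ with full constant field $\F_q$ of characteristic $p$, and let $u\in K^*$.
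\begin{itemize}
\item[(W1)] $K$ has at least $q+1-2g\sqrt q$ rational places.
\item[(W2)] Let $\chi$ be a character of $\F_q^*$ whose order does not divide the valuation of $u$ at some place. Let $s$ be the sum of the degrees of the distinct zeros and poles of $u$. Then $|\sum_P\chi(u(P))|\le(2g-2+s)\sqrt q$, where $P$ runs over the rational places that are not zeros or poles.
\item[(W3)] Suppose $u$ is not of the form $z^p-z$ with $z\in K\overline{\F}_q$, and let $s$ be the degree of its pole divisor. Then $|\sum_Pe^{2\pi i\operatorname{Tr}(u(P))/p}|\le(2g-2+2s)\sqrt q$, where $P$ runs over the rational places that are not poles.
\end{itemize}

\begin{lem}\label{mult}
Let $r\ge2$ and $\delta=6(r!)^2/\sqrt q\le1$. There are a polynomial $\varphi\in\F_q[x]$ of degree $r$ and a $\delta$-biased vector in $(\F_q^*)^r$ whose coordinates always have the same image under $\varphi$.
\end{lem}

\textit{Proof.} Let $\varphi$ have $r$ distinct roots in $\F_q$, one of which is $0$. By Hensel's lemma, $\varphi(x)-t$ has $r$ distinct roots $x_1,\dots,x_r$ in $\F_q[[t]]$. One has valuation $1$ and the others are units. So the splitting field $K=\F_q(x_1,\dots,x_r)\subset\F_q((t))$ has constant field $\F_q$. The polynomial $\varphi(x)-t$ is irreducible over $\F_q(t)$, so the Galois group is transitive on its roots. Hence for each $i$ there is a place at which $x_i$ has valuation $1$ and the other roots are units.

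Let $G=[K:\F_q(t)]$, so that $2\le G\le r!$. All the $x_i$ have the same pole divisor, namely $1/r$ times that of $t$. Thus $K$ is the function field of a projective curve of degree $G/r$, and $2g\le(G/r)^2\le G^2/4$. The places above $t=0$ and $t=\infty$ have total degree at most $2G$, and they include all zeros and poles of the $x_i$. Let $\mathcal P$ be the set of the other rational places. By (W1), $|\mathcal P|\ge q-3G^2\sqrt q\ge q/2$.

Take the vector $(x_1(P),\dots,x_r(P))$ with $P$ uniform in $\mathcal P$, and let $\chi$ be a character of order $q-1$. A non-trivial character of $(\F_q^*)^r$ takes on this vector the value $\chi(u(P))$, where $u=\prod x_i^{m_i}$ and some $m_i$ is not divisible by $q-1$. This $m_i$ is the valuation of $u$ at some place. By (W2), the sum over $\mathcal P$ is at most $(2g+2G)\sqrt q+2G\le3G^2\sqrt q$ in absolute value. $\Box$

\begin{thr}\label{all}
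Let $0<\varepsilon\le1$, $k\ge2$, and let $q\ge(72k/\varepsilon)^{50k}$ be a prime power. If $RS_k(q)$ is $(w_1,w_2)$-separating, then $w_1w_2(k-1)<(1+\varepsilon)(q-1)$.
\end{thr}

\textit{Proof.} Put $r=k-1$, and suppose that $w_1\le w_2$ and $w_1w_2r\ge(1+\varepsilon)n$. Let $\alpha$ generate $\F_q^*$. We apply Lemma \ref{crit} with $\psi(x)=x$ and $A=\{\alpha^i:0\le i<w_2\}$. If $r=1$, take $\varphi(x)=x$ and $T=\{\alpha^{jw_2}:0\le j<w_1\}$.

Let $r\ge2$. If $w_1>\lceil\sqrt n\rceil$, we may replace both $w_1$ and $w_2$ by $\lceil\sqrt n\rceil$. So we assume $w_1\le2\sqrt q$. Put $\xi=\varepsilon/8$ and $Y=9r/\xi=72r/\varepsilon$. Then $q\ge Y^{50r}$, and
\begin{equation}\label{del}
\delta=\frac{6(r!)^2}{\sqrt q}\le\frac{Y^{2r}}{3\sqrt q}<Y^{-23r}.
\end{equation}
Take $\varphi$ and the random vector $(x_1,\dots,x_r)$ from Lemma \ref{mult}. Put
\[
X_i=(\log_\alpha x_i+U_i)/n\in\R/\Z,
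\]
where the $U_i$ are uniform in $[0,1)$ and independent of each other and of the $x_i$. Then $X$ is $\delta$-biased. Indeed, consider a non-zero frequency in $\Z^r$. If it is not divisible by $n$, Lemma \ref{mult} applies. If it is, the average over the $U_i$ vanishes. The map $\tilde\varphi(y)=\varphi(\alpha^{\lfloor ny\rfloor})$ takes the same value at all the $X_i$.

Put $\lambda=\varepsilon/(4rw_1)$ and $\tau(y)=(1-|y|/\lambda)_+$ for $|y|\le\frac12$. This is a bump of mean $\lambda$, being a multiple of the convolution square of the indicator of $[-\lambda/2,\lambda/2]$. Let
\[
h=w_1\ \text{ if }w_1<Y^{22},\qquad h=\lfloor w_1/(1+\xi)\rfloor\ \text{ otherwise}.
\]
In both cases $w_1/(1+\varepsilon/2)\le h\le w_1$. Take the centres $z_{ij}=i/(rh)+j/h$. They run through all multiples of $1/(rh)$, and for fixed $i$ their windows are disjoint. We claim that some set $\tilde T$ with $|\tilde\varphi(\tilde T)|\le w_1$ meets all the windows.

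\textit{Case 1: $w_1<Y^{22}$.} Here $\lambda>Y^{-23}$. For each $j$, (\ref{bias}) and (\ref{del}) give $\E\prod_i\tau_{ij}(X_i)\ge\lambda^r-\delta>0$. So a single outcome of $X$ meets the windows with centres $z_{1j},\dots,z_{rj}$, and $h$ outcomes suffice.

\textit{Case 2: $w_1\ge Y^{22}$.} The function $\sum_j\tau(y-j/h)$ has non-negative Fourier coefficients and value $1$ at $0$. Its translates have norm $1$, so we may take $\kappa=1$. Also $\beta=h\lambda\ge\varepsilon/(6r)\ge1/Y$. We have $h^{-1/2}\le\frac12Y^{-10}$, and (\ref{del}) gives
\[
\delta\sqrt h\,(Y/\beta)^r\le\tfrac12Y^{4r}q^{-1/4}\le\tfrac12Y^{-10}.
\]
So Lemma \ref{windows} proves the claim.

Finally,
\[
\frac1{rh}+2\lambda\le\frac{1+\varepsilon}{rw_1}\le\frac{w_2}n.
\]
For every integer $m$, the arc $[(m-w_2+1)/n,(m+1)/n)$ therefore contains a whole window, and hence a point of $\tilde T$. This means that $\alpha^m\in AT$, where $T=\{\alpha^{\lfloor ny\rfloor}:y\in\tilde T\}$. By Lemma \ref{crit}, the code is not $(w_1,w_2)$-separating. $\Box$

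\smallskip
For large $q$ and $k\le\log q/(200\log\log q)$, we may take $\varepsilon=(\log q)^{-2}$ in Theorem \ref{all}. The next corollary needs no assumption on $k$.

\begin{cor}\label{one}
Let $q$ be a sufficiently large prime power, and let $w_1w_2\ge200q\log\log q/\log q$. If $RS_k(q)$ is $(w_1,w_2)$-separating, then $M\le q^{\lceil n/(w_1w_2)\rceil+1}$.
\end{cor}

\textit{Proof.} Otherwise the subcode of dimension $k'=\lceil n/(w_1w_2)\rceil+2$ is separating. We have $w_1w_2(k'-1)\ge(1+1/k')n$. Also $k'\le\log q/(200\log\log q)+3$, so $(72k'^2)^{50k'}\le q$ for large $q$. This contradicts Theorem \ref{all} with $\varepsilon=1/k'$. $\Box$

\subsection{Upper Bound in Fixed Characteristic}

In fixed characteristic, most of the degree can be carried by an additive polynomial $\psi$. Its image is an $\F_p$-subspace, so we need a substitute for the tiling of the circle by arcs. We obtain it from Hamming codes over a slightly smaller alphabet, an idea of Kabatyanskii and Panchenko \cite{kp}.

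\begin{lem}\label{tile}
For every prime $p$ and $0<\xi\le1$ there is $C_0$ with the following property. For every real $y\ge C_0$ there are integers $s,u\ge0$ and sets $A_1,B_1\subset\F_p^s$ such that
\[
A_1+B_1=\F_p^s,\qquad p^s\le C_0,\qquad \frac y{1+\xi}\le|B_1|p^u\le y,\qquad\frac{|A_1|}{p^{s+u}}\le\frac{1+\xi}y.
\]
\end{lem}

\textit{Proof.} By the prime number theorem, there are a power $Q$ of $p$ and a prime $\ell<Q$ such that $\rho=(Q-1)/(\ell-1)$ satisfies $\rho^2\le1+\xi$. Fix $j_0$ with $(Q/\ell)^{j_0-1}\ge Q$. Since $1<Q/\ell<\rho$, the interval $[y/\rho^2,y/\rho]$ contains a number $\ell^jQ^v$ with $1\le j\le j_0$ and $v\in\Z$. For large $y$ we have $v\ge0$.

Let $c_1,\dots,c_N$ represent the $N=(\ell^j-1)/(\ell-1)$ one-dimensional subspaces of $\F_\ell^j$. Fix a surjection $\pi:\F_Q\to\F_\ell$. Let $A_1$ be a smallest fibre of the map $x\mapsto\sum\pi(x_i)c_i$ from $\F_Q^N$ onto $\F_\ell^j$, so that $|A_1|\le Q^N/\ell^j$. Let $B_1$ be the set of vectors with at most one non-zero coordinate, so that $|B_1|=1+N(Q-1)\le\rho\ell^j$. Any value of the map can be reached from any $x$ by changing at most one coordinate. Hence $A_1+B_1=\F_Q^N$.

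Put $p^s=Q^N$, which is bounded in terms of $p$ and $\xi$, and $p^u=Q^v$. The upper bounds follow from the choice of $j$ and $v$. The lower bound on $|B_1|p^u$ then follows from $|A_1||B_1|\ge p^s$. $\Box$

\begin{lem}\label{add}
Let $\ell>\max(p,5)$ be a prime and $r=\ell-2$. For every sufficiently large power $q$ of $p$, there are a polynomial $\varphi\in\F_q[x]$ of degree $\ell$ and an $O_\ell(q^{-1/2})$-biased vector in the additive group $\F_q^r$ whose coordinates always have the same image under $\varphi$.
\end{lem}

\textit{Proof.} Let $a=3$ if $p=2$, and $a=2$ otherwise. Let $\varphi$ be $x^a$ times a monic irreducible polynomial over $\F_p$ of degree $\ell-a$. The Galois group of $\varphi(x)-t$ over $\overline{\F}_q(t)$ is transitive of prime degree, hence primitive. Since $p\nmid a$, an inertia group at $t=0$ is generated by an $a$-cycle. By Jordan's theorem, a primitive group containing a $2$-cycle or a $3$-cycle contains the alternating group. So our group is $r$-transitive.

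Let $x_1,\dots,x_r$ be distinct roots and $K=\F_q(x_1,\dots,x_r)$. By $r$-transitivity, $K$ has degree $\ell!/2$ over $\F_q(t)$ both before and after extending the constants. So its constant field is $\F_q$. As in Lemma \ref{mult}, its genus is $O_\ell(1)$. Take the vector $(x_1(P),\dots,x_r(P))$, where $P$ is uniform among the rational places not above $t=\infty$. By (W1) and (W3), it suffices to show that $u=\sum c_ix_i$ is not of the form $z^p-z$ when $c\in\F_q^r$ is non-zero.

In $\overline{\F}_q((t^{-1/\ell}))$, the roots of $\varphi(x)-t$ have leading terms $\zeta t^{1/\ell}$, where $\zeta$ runs over the $\ell$th roots of unity. Let $\zeta_1,\dots,\zeta_r$ be any distinct $\ell$th roots of unity. By $r$-transitivity, some embedding of $K\overline{\F}_q$ into this field gives $x_i$ the leading term $\zeta_it^{1/\ell}$ for all $i$. If $c_i\ne0$, then replacing $\zeta_i$ by an unused root of unity changes $\sum_j c_j\zeta_j$. So this sum is non-zero for some embedding. There $u$ has a pole of order $1$ in $t^{-1/\ell}$, whereas a pole of $z^p-z$ has order divisible by $p$. $\Box$

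\begin{thr}\label{fixed}
For every prime $p$ and $0<\varepsilon\le1$ there are $c>0$ and $q_0$ with the following property. Let $q\ge q_0$ be a power of $p$, let $w_1\le w_2$, and suppose that at least one of the conditions
\[
\textnormal{(i)}\ \ w_1\le c\log w_2,\qquad\qquad\textnormal{(ii)}\ \ k\le q^c
\]
holds. If $RS_k(q)$ is $(w_1,w_2)$-separating, then $w_1w_2(k-1)<(1+\varepsilon)(q-1)$.
\end{thr}

\textit{Proof.} Define $\xi$ by $(1+\xi)^5=1+\varepsilon$, and take $C_0$ from Lemma \ref{tile}. Fix $\ell_0\ge2C_0$ such that for every real $z\ge\ell_0$ there is a prime $\ell>\max(p,5)$ with $z/(1+\xi)+2\le\ell\le z$. Put $c=1/(8p^2\ell_0)$. Below, $q$ is large, and all implied constants and rates of convergence depend only on $p$ and $\varepsilon$.

If $k-1<\ell_0$, Theorem \ref{all} applies. Otherwise let $b$ be the power of $p$ with $\ell_0\le(k-1)/b<p\ell_0$. Choose $\ell$ for $z=(k-1)/b$, and put $r=\ell-2$. Then
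\[
\ell b\le k-1\le(1+\xi)rb,\qquad C_0\le r<p\ell_0,\qquad cr\le1/(8p).
\]
Suppose that $w_1w_2(k-1)\ge(1+\varepsilon)(q-1)$. The right side is at least $(1+\xi)^4q$, so
\begin{equation}\label{size}
w_1w_2r\ge(1+\xi)^3q/b.
\end{equation}
Take $\varphi$ and a $\delta_0$-biased vector $X$ from Lemma \ref{add}, with $\delta_0=O(q^{-1/2})$.

We recall that for every $\F_p$-subspace $V\subset\F_q$ of index $b$, some polynomial $\psi$ of degree $b$ maps $\F_q$ into $V$. Indeed, $L(x)=\prod_{v\in V}(x-v)$ is additive and $|L(\F_q)|=b$. The polynomial $\psi(x)=\prod_{v\in L(\F_q)}(x-v)$ satisfies $\psi\circ L=x^q-x$. As $x^q-x$ commutes with $L$, it follows that $L\circ\psi=x^q-x$, and so $\psi(\F_q)\subset V$. By Lemma \ref{crit}, it now suffices to find a subspace $V$ of index $b$ and sets $A,T$ with
\begin{equation}\label{goal}
A+T=V,\qquad|A|\le w_2,\qquad|\varphi(T)|\le w_1.
\end{equation}
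We shall use that the indicator of a coset of a subspace has $\|\cdot\|$-norm $1$.

\textit{Case 1: (i) holds.} If $w_2\ge q/b$, take any $V$, $A=V$ and $T=\{0\}$. Otherwise put $y=w_1r\ge C_0$. Then $p^{3y}\le w_2<q/b$.

Let $S\subset\F_q$ be a subspace with $|S|\le p^y\le q^{1/3}$. By (\ref{bias}), a given non-trivial $\F_p$-linear combination of the $X_i$ lies in $S$ with probability at most $|S|/q+\delta_0$. Since $p^r(q^{-2/3}+\delta_0)<1$, some outcome of $X$ has coordinates that are linearly independent modulo $S$. Repeating this $w_1$ times, we get a linearly independent set $T$ of size $y$ with $|\varphi(T)|\le w_1$.

Take $s,u,A_1,B_1$ from Lemma \ref{tile}, and let $V$ be a subspace of index $b$ containing $T$. We have $s,u\le y$, so $\dim V\ge3y\ge|T|+s+u$. Hence there is a linear surjection $\pi:V\to\F_p^s\times\F_p^u$ with $\pi(T)=B_1\times\F_p^u$. Put $A=\pi^{-1}(A_1\times\{0\})$. Then $A+T=V$, and $|A|\le(1+\xi)q/(by)\le w_2$ by (\ref{size}). This proves (\ref{goal}).

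\textit{Case 2: (ii) holds and (i) fails.} Here $b\le q^c$, and $w_2^2\ge q/(br)$ by (\ref{size}). So $w_1>c\log w_2$ tends to infinity with $q$. If $w_1>\lceil\sqrt{q/b}\rceil$, replace both $w_1$ and $w_2$ by $\lceil\sqrt{q/b}\rceil$. This preserves (\ref{size}) and the fact that $w_1\to\infty$. So we may assume $w_1\le2\sqrt{q/b}$.

Apply Lemma \ref{tile} with $y=w_1r/(1+\xi)^2$. Then $u\to\infty$ and $p^{s+u}\le C_0y\le q/b$. Take any subspace $V$ of index $b$, write it as $\F_p^s\times\F_p^u\times H$, and put $A=A_1\times\{0\}\times H$. By (\ref{size}), $|A|\le(1+\xi)q/(by)\le w_2$. Moreover $A+T=V$ for every $T\subset V$ that meets all the cosets
\[
\{z\}\times H,\qquad z\in B_1\times\F_p^u.
\]
These cosets are windows in $\Gamma=V$ for the bump $\tau=1_H$. It remains to check the hypotheses of Lemma \ref{windows}.

Let $u_0$ be the least integer with $p^{u_0}\ge r/\xi$. Then $u_0=O(1)$, so $u_0\le u$. The union of the windows consists of $m=|B_1|p^{u_0}$ cosets of a subspace $H'\supset H$ of index $p^{s+u_0}$ in $V$. Assign $\lceil m/r\rceil$ distinct cosets to each $i\in\{1,\dots,r\}$, so that each of the $m$ cosets is used at least once. Each $i$ then receives $h=\lceil m/r\rceil p^{u-u_0}$ disjoint windows. Since $m\ge r/\xi$,
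\[
\frac y{(1+\xi)r}\le h\le\frac{(1+\xi)y}r=\frac{w_1}{1+\xi}.
\]
We may take $\kappa=m=O(1)$, and we have $1/\beta\le p^{s+u_0}=O(1)$.

Now condition $X$ on lying in $V^r$. By (\ref{bias}) and $b^r\le q^{1/8}$, this event has probability at least $b^{-r}-\delta_0\ge b^{-r}/2$. A non-trivial character of $V^r$, extended by zero to $\F_q^r$, has norm $1$ and mean $0$. So the conditioned vector is $\delta$-biased in $V^r$, with $\delta=2b^r\delta_0=O(q^{-3/8})$. Thus $h\to\infty$ and $\delta\sqrt h=O(q^{-1/8})$, while $r$, $Y$ and $\kappa/\beta$ are bounded. Hence (\ref{cond}) holds. Lemma \ref{windows} gives a set $T$ that meets all the windows and has $|\varphi(T)|\le(1+\xi)h\le w_1$. This proves (\ref{goal}). $\Box$

\smallskip
We deduce an asymptotic answer to Question 1.

\begin{cor}
Let $q\to\infty$ through prime powers and let $k=k(q)\ge2$. Suppose that $k\le\log q/(200\log\log q)$, or that the characteristic is fixed and $k=q^{o(1)}$. Then the largest $w$ for which $RS_k(q)$ is $w$-IPP equals
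\[
(1+o(1))\sqrt{\frac{q-1}{k-1}}.
\]
The same formula holds for $w$-traceability and for $(w,w)$-separation.
\end{cor}

\textit{Proof.} By Theorem \ref{dist}, all three properties hold when $w^2(k-1)<q-1$. For fixed $\varepsilon$ and large $q$, Theorems \ref{all} and \ref{fixed} show that the weakest of them fails when $w^2(k-1)\ge(1+\varepsilon)(q-1)$. $\Box$

\section{Conclusion and Further Works}

In the ranges of Theorems \ref{all} and \ref{fixed}, the Upper Bound Conjecture holds for every pair $(w_1,w_2)$, except possibly those with
\[
q-1\le w_1w_2(k-1)<(1+\varepsilon)(q-1).
\]
For such codes, the minimum distance determines the resistance to collusion up to this small error, whatever the divisors of $q-1$ are. The constants are large and were not optimized, so the results say nothing about small fields.

Two problems are left. The first is to decide the conjecture for the exceptional pairs above, or to remove the additive $1$ in Corollary \ref{one}. Our argument uses the slack $\varepsilon$ to give the windows positive width. The second is to treat larger dimensions, especially over prime fields. A polynomial of degree $r$ with symmetric Galois group is expected to have only about $q/r!$ split fibres, so the polynomials of Lemma \ref{mult} cannot be expected to work far beyond $r=\log q/\log\log q$.

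\end{document}
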